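# Uncertainty Sampling Is Instance-Optimal up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to extend a dataset is to query a Gaussian process (GP) wherever its posterior variance is largest. The same rule appears as Wynn's algorithm, pivoted Cholesky, and the greedy reduced basis method. Its convergence rates are well studied, but it has been unclear whether it competes, up to constants, with the best design for the instance at hand. We settle this question. If some $n$ queries bring the maximal posterior variance down to $v$, the rule reaches $(1+\eta)v$ after $n\log^* n+O_\eta(n)$ queries, where $\log^*$ is the iterated logarithm. This holds for every kernel, noise level and offline dataset. The bound is tight, including its leading constant: on an explicit instance, reaching any fixed multiple of $v$ takes $n\log^* n-O(n)$ queries. As consequences, noise-free pivoting preserves exponential rates with the exact constant in the exponent, and noisy uncertainty sampling is minimax optimal for every kernel after a burn-in of optimal order.

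## 1 Introduction

Uncertainty sampling is used throughout machine learning. It selects experiments (Wynn, 1970), labels (MacKay, 1992), evaluations in Bayesian optimization (Vakili et al., 2021), and inducing points for sparse GPs (Burt et al., 2020). It needs no budget in advance and can start from any existing dataset. However, it is myopic. It picks the point about which least is known, which need not be the point that reveals most about the others. *How much does this myopia cost?*

Existing guarantees do not determine the cost. Information-gain bounds give convergence rates but make no comparison with the best design. Submodularity gives a comparison for information gain, but variance reduction is not submodular in general. Without noise, the rule can be exponentially worse than the best approximation of the same size (Binev et al., 2011), so extra queries are needed. To our knowledge, it has been open whether a constant factor more suffices.

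Our starting point is the work of Roy, Kushwaha and Dukkipati (2026) on active offline reinforcement learning. They condition a GP on logged data, query at maximal variance, and charge the variances to a log-determinant. We take this device out of reinforcement learning and ask: *if $n$ ideally placed queries achieve a given uncertainty, how many does uncertainty sampling need?*

The answer is $n\log^* n\pm O(n)$. The upper bound applies the telescoping behind the information-gain argument to the variance of each *future* query. This shows that about $n$ queries shrink the ratio to the optimum to a power of its logarithm. A recursive example shows that no faster decrease can be guaranteed.

**Contributions.**

**(1)** We prove that $n\log^* n+O(n)$ queries suffice, with no assumption of smoothness, finite dimension or submodularity.

**(2)** We prove that $n\log^* n-O(n)$ queries can be necessary, with or without noise.

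**(3)** Without noise, we show that doubling the number of pivots replaces the sharp classical factor of order $4^n$ by $4n+2$.

**(4)** With noise, we determine the maximal variance up to universal constants after a burn-in, and deduce minimax optimality among all adaptive procedures.

## 2 Related Work

The argument of Srinivas et al. (2010) bounds the maximal variance after $T$ greedy queries by $O(\gamma_T/T)$, where $\gamma_T$ is the maximum information gain and the constant depends on the signal-to-noise ratio. Vakili et al. (2021) and Roy et al. (2026) use this bound. Krause et al. (2008) compete with the best design using a different algorithm and logarithmically more points, provided variance reduction is submodular. Chamon and Ribeiro (2017) obtain instance-dependent factors for other design criteria. Our comparison holds for every instance. It does not rely on the policy bound of Roy et al.

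In $d$-dimensional linear models, the Frank–Wolfe method adds maximal-variance points with reweighting. It reaches a constant-factor G-optimal design in $O(d\log\log d)$ steps (Todd, 2016). Local search, which also removes points, achieves size $O(d)$ (Bhaskara et al., 2023). We show that the plain forward rule takes $\Theta(d\log^* d)$ steps in the worst case.

The closest results concern the noise-free rule. Let $v_t$ be its maximal variance and $w_n$ the squared Kolmogorov width. Binev et al. (2011) proved $v_n\le 4^{n+1}w_n/3$ and showed that order $4^n$ is necessary. DeVore, Petrova and Wojtaszczyk (2013) proved $v_{2n}\le2\sqrt{v_0w_n}$, and Santin and Haasdonk (2017) applied their results to kernel interpolation. Iterating that inequality reaches $O(w_n)$ in $O(n\log\log(v_0/w_n))$ steps, which is unbounded for fixed $n$. Our Lemma B.1 applies their determinant argument to a rescaled matrix. A second precursor is the analysis of greedy volume maximization by Di Summa et al. (2015). They observed that its loss is governed by the number of scales among the pivots, and gave a Hadamard-type example. One level of our lower bound uses that idea.

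In summary, earlier bounds for this rule give rates, lose an exponential factor, or depend on the initial variance. The new elements here are a block inequality that is logarithmic in the variance range, its extension below the noise level, and a matching recursive construction.

## 3 Active Data Collection with GP

### 3.1 Preliminaries

Let $f\sim\mathcal{GP}(0,k_0)$ on a domain $\mathcal X$. A query at $x$ returns $f(x)$ plus noise of variance $\tau^2$. A *design* is a finite multiset of query points. The learner starts with a finite, possibly empty, offline dataset.

Define $a_0=1$ and $a_j=2^{a_{j-1}}$, and let $\log^* z=\min\{j\ge1:a_j\ge z\}$.

### 3.2 GP Modeling with Offline Data

Let $k$ be the posterior covariance given the offline data. Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a feature map into a Hilbert space $\mathcal H$. After a further design $S$, the variance is
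$$\sigma_S^2(x)=k(x,x)-\mathbf k_S(x)^\top(\mathbf K_S+\tau^2I)^{-1}\mathbf k_S(x),$$
with a pseudo-inverse when $\tau=0$. It does not depend on the observed values, and it does not increase when $S$ grows.

When $\tau>0$, dividing all observations by $\tau$ reduces to $\tau=1$. In that case
$$\sigma_S^2(x)=\langle\phi(x),(I+A_S)^{-1}\phi(x)\rangle,\qquad A_S=\sum_{z\in S}\phi(z)\phi(z)^\top. \tag{1}$$

### 3.3 The Algorithm

> **Algorithm 1: Uncertainty sampling**
>
> **Input:** kernel $k_0$, noise variance $\tau^2$, offline data.
>
> **Initialize:** $\sigma_0^2(x)=k(x,x)$.
>
> **For** $t=1,2,\dots$: query $x_t\in\arg\max_x\sigma_{t-1}^2(x)$ and set $\sigma_t^2=\sigma^2_{\{x_1,\dots,x_t\}}$.

## 4 Sample Complexity

### 4.1 Setting

The uncertainty left by the algorithm, and by the best design of size $n$, are
$$v_t=\max_x\sigma_t^2(x),\qquad v_n^*=\inf_{|S|=n}\max_x\sigma_S^2(x).$$
No adaptive rule with $n$ queries does better than $v_n^*$. We also use the squared Kolmogorov width
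$$w_n=\inf_{\dim W\le n}\ \max_x\ \operatorname{dist}^2(\phi(x),W).$$
Taking $W$ to be the span of a design's features shows that $w_n\le v_n^*$.

For $R>1$, let $N(n,R)$ be the least $T$ such that $v_T\le Rv_n^*$ on every instance.

### 4.2 Assumptions

**Assumption A1.** The domain is a compact metric space, possibly finite, and $k_0$ is continuous.

**Assumption A2.** The noise variables are independent $\mathcal N(0,\tau^2)$ with $\tau\ge0$. The offline inputs are fixed.

**Assumption A3.** The maximization is exact. Ties are broken by any rule that ignores the observed values.

### 4.3 Main Results

The letter $C$ denotes universal constants, which may differ between statements.

**Theorem 4.1 (Sample Complexity of Algorithm 1).** *Let $\eta\in(0,1]$ and $v>0$. Suppose some design $S$ of $n\ge1$ points satisfies $\max_x\sigma_S^2(x)\le v$. Put $r=\min\{n,\lceil2nv/\tau^2\rceil\}$, with $r=n$ if $\tau=0$. Then $v_T\le(1+\eta)v$ whenever*
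$$T\ \ge\ r\log^* r+C\,\frac{\ln(2/\eta)}{\eta}\,n .$$

**Theorem 4.2 (Matching Lower Bound).** *For all $n\ge1$, $R\ge1$ and $\tau\ge0$, there is a finite instance without offline data on which, under every tie-breaking rule,*
$$v_t>R\,v_n^*\qquad\text{for all }t<n(\log^* n-\log^* R-4).$$
*If $\tau>0$, the kernel is linear of dimension at most $n$, and $v_t\ge2R\tau^2$ for these $t$.*

Letting $v\downarrow v_n^*$ in Theorem 4.1, we obtain for every fixed $R>1$
$$N(n,R)=n\log^* n\pm O_R(n).$$

The main obstacle in the upper bound is the scale of the prior. Information gain grows without bound as the prior widens, whereas the size of a good design need not grow at all. We remove this dependence by measuring each new direction in units of the uncertainty at the time it was queried. The quantity $r$ shows where the overhead arises. If the target satisfies $v\le\tau^2/\log^* n$, then $O_\eta(n)$ queries suffice.

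Two corollaries follow.

**Corollary 4.3 (Noise-Free Pivoting).** *If $\tau=0$, then for all $n\ge1$ and $\delta\in(0,1]$,*
$$v_{2n-1}\le(4n+2)\,w_n,\qquad v_{\lfloor(1+\delta)n\rfloor}\le(8n)^{1/\delta}w_n,\qquad v_{n\log^* n+3n}\le48\,w_n .$$
*In particular, if $w_n=O(e^{-cn^\alpha})$ with $c,\alpha>0$, then $v_T\le e^{-(c-o(1))T^\alpha}$.*

In comparison, DeVore et al. (2013) obtain the constant $2^{-1-2\alpha}c$ in the exponent. The constant $c$ cannot be improved, since $v_T\ge w_T$.

For $\tau>0$, define the effective dimension
$$D_T=\max_{|S|=T}\operatorname{tr}\big[\mathbf K_S(\mathbf K_S+\tau^2I)^{-1}\big].$$
It is at most $2\gamma_T=\max_{|S|=T}\ln\det(I+\tau^{-2}\mathbf K_S)$, and at most $d$ for a linear kernel in dimension $d$.

**Corollary 4.4 (Optimality for Every Kernel).** *Let $\tau>0$ and $T\ge C(1+D_T\log^* D_T)$. Then*
$$\frac{\tau^2D_T}{2T}\le v_T^*\le v_T\le C\,\frac{\tau^2D_T}{T}.$$
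*Define the risk of an estimator as $\sup_{\|f\|_{k_0}\le1}\sup_x\mathbb E(\hat f(x)-f(x))^2$, where $\|\cdot\|_{k_0}$ is the RKHS norm. The posterior mean after Algorithm 1 has risk at most $v_T$. Every procedure using the same offline data and $T$ adaptive queries has risk at least $\tau^2D_T/(32T)$.*

For linear kernels this gives $v_T=O(\tau^2d/T)$ once $T\ge Cd\log^* d$, however wide the prior is. Theorem 4.2 shows that a burn-in of this order is necessary.

## 5 Results & Discussion

### 5.1 Size of the Overhead

Since $\log^* n\le5$ for $n\le2^{65536}$, Theorem 4.1 gives a constant overhead at every realistic size. The first level of the lower bound is nevertheless visible on small instances. In Lemma B.5, take $L=2$, $J_1=128$, $J_2=4$ and $q=1$. Then 512 well-chosen queries achieve variance at most 1, while Algorithm 1 still has variance 16 after 768 queries.

More generally, let $J\ge2$ be a power of two, $J_2=J$ and $J_1=2J2^J$. With $n=J_1J_2$ we get $v_{3n/2}=\sqrt{n/2}$ and $v_n^*\le1$. So a polynomial loss can remain after fifty percent oversampling.

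### 5.2 Scope

The overhead comes from myopia and not from ignorance of the budget. Concatenating optimal designs of sizes $1,2,4,\dots$ has overhead at most four. Our results concern maximal variance with equal noise at all points. They do not cover average variance, or prediction at points that cannot be queried.

## 6 Concluding Remarks

Uncertainty sampling is not competitive with the best design up to constants, but it misses by only an iterated logarithm. The leading term $n\log^* n$ is the same with and without noise, and the upper bound holds for every offline dataset. It remains open whether the Frank–Wolfe method with line search obeys the same law.

# Appendix

## A Notation

- $p_t=v_t+\tau^2$ is the predictive variance of observation $t+1$. It is nonincreasing in $t$.
- $\varepsilon_n=w_n+\tau^2$ is the benchmark for $p_t$. Throughout, $n\ge1$.
- $\preceq$ is the positive semidefinite order.
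- Determinants of operators are taken on the span of the finitely many features involved.

## B Key Lemmas

The lemmas are proved in Appendix D.

**Lemma B.1 (Block Inequality).** *Let $t\ge0$ and $m>n$, and suppose $p_{t+m-1}>0$. Then*
$$p_{t+m-1}\le\varepsilon_n\,\frac{m}{m-n}\Big(\frac{m\Lambda}{n}\Big)^{\frac{n}{m-n}},\qquad \Lambda=\min\Big\{\frac{m+1}{2},\ 1+\ln\frac{p_t}{p_{t+m-1}}\Big\}.$$

**Role:** This is the central estimate. The inequality of DeVore et al. has the ratio $p_t/p_{t+m-1}$ itself in place of $\Lambda$.

**Lemma B.2 (One Logarithm per Block).** *Let $\delta\in(0,1]$ and $Y\ge1$. If $p_t\le e^Y\varepsilon_n$ or $Y\ge2n$, then $p_{t+\lfloor(1+\delta)n\rfloor}\le(4Y)^{1/\delta}\varepsilon_n$.*

**Role:** The alternative $Y\ge2n$ lets the recursion start from any prior.

**Lemma B.3 (Tower Descent).** *Let $t_0=n\log^* n+n$. Then $p_{t_0}\le e^{11}\varepsilon_n$, and for every integer $\kappa\ge2$,*
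$$p_{t_0+\kappa n}\le\frac{\kappa}{\kappa-1}(12\kappa)^{1/(\kappa-1)}\,\varepsilon_n .$$

**Role:** This handles all targets at or above the noise level.

**Lemma B.4 (Information Gain against a Design).** *Let $\tau=1$, and let $S$ have $n$ points with $\max_x\sigma_S^2(x)\le v$. For all $t\ge0$, $s\ge1$ and $\alpha\in(0,1]$,*
$$\ln(1+v_{t+s})\le\frac{\alpha n\,v_t}{s}+\ln\Big(1+\frac v\alpha\Big).$$

**Role:** This continues the descent below the noise level.

**Lemma B.5 (Hard Instance).** *Let $J_1,\dots,J_L$ be powers of two with $J_\ell\ge2J_{\ell+1}2^{J_{\ell+1}}$ for $\ell<L$. Let $q\ge1$ be an integer and $d=q\prod_\ell J_\ell$. There are $Ld$ vectors in $\mathbb R^d$, arranged in $L$ levels of $d$ vectors, with these properties under the linear kernel and $\tau=1$.*

1. *The last level is a design with maximal variance at most 1.*
2. *The first $Ld$ queries of Algorithm 1 visit each vector once, level by level. Within level $\ell$, the variance of the queried point equals $J_\ell2^j$ for $j=J_\ell,\dots,1$ in turn, each value occurring $d/J_\ell$ times.*

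**Role:** The algorithm exhausts every level, although the last one alone suffices.

## C Proof of Main Theorems

The upper bound has four steps. The first treats targets above the noise level. For smaller targets, the remaining steps reach the noise level, then a constant multiple of $v$, and finally $(1+\eta)v$.

**Proof of Theorem 4.1.**

**Step 1: Targets above the noise level.** Suppose $v\ge\tau^2$, so that $r=n$ and $\varepsilon_n\le v+\tau^2$. The factor in Lemma B.3 is at most $(12e\kappa)^{1/(\kappa-1)}$. This is at most $1+\eta/2$ for $\kappa=\lceil C\eta^{-1}\ln(2/\eta)\rceil$. Hence
$$v_{t_0+\kappa n}\le(1+\eta/2)(v+\tau^2)-\tau^2\le(1+\eta)v .$$
From now on let $v<\tau^2$, and rescale so that $\tau=1$.

**Step 2: Reaching the noise level.** Let $W$ be spanned by the eigenvectors of $A_S$ with eigenvalue greater than $1/v$. By (1),
$$\operatorname{tr}[A_S(I+A_S)^{-1}]=\sum_{z\in S}\sigma_S^2(z)\le nv.$$
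Each eigenvalue greater than $1/v>1$ contributes more than $1/2$ to this trace. Also $A_S$ has rank at most $n$. Thus $\dim W\le r$.

On $W^\perp$ we have $I+A_S\preceq(1+1/v)I$, so
$$\operatorname{dist}^2(\phi(x),W)\le(1+1/v)\,\sigma_S^2(x)\le2.$$
Therefore $\varepsilon_r\le3$. By Lemma B.3, after $r\log^* r+r$ queries we have $v_t\le M:=3e^{11}$.

**Step 3: Reaching a constant multiple of $v$.** Put $c=\ln(1+M)/M\le1$, so that $\ln(1+z)\ge cz$ on $[0,M]$. We claim that $O(n)$ further queries give $v_t\le4v/c$.

Since $\|A_S\|\le nv_0$, equation (1) gives $v\ge v_0/(1+nv_0)$. If $nv\le1/2$, this implies $v_0\le2v$, and the claim already holds. So assume $v>1/(2n)$.

Suppose $v_t\le u$ with $4v/c\le u\le M$. Apply Lemma B.4 with $\alpha=4v/(cu)$ and $s=\lceil16nv/(c^2u)\rceil$:
$$c\,v_{t+s}\le\frac{4nv}{cs}+\frac{cu}{4}\le\frac{cu}{2}.$$
Thus $s$ queries halve the bound $u$. Repeat with $u=M,M/2,\dots$ as long as $u\ge4v/c$. The numbers $16nv/(c^2u)$ form a geometric sequence with sum at most $8n/c$. Rounding adds at most one query per round, and there are at most $1+\log_2(Mn)$ rounds. This proves the claim.

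**Step 4: Reaching $(1+\eta)v$.** Apply Lemma B.4 with $\alpha=1$ and $s=\lceil16n/(c\eta)\rceil$. Since $v<1$,
$$1+v_{t+s}\le(1+v)e^{\eta v/4}\le(1+v)(1+\eta v/2)\le1+(1+\eta)v .$$
Steps 2–4 use $r\log^* r+O(n/\eta)$ queries in total. ∎

**Proof of Theorem 4.2.**

**Step 1: Parameters.** Put $L=\log^* n-\log^* R-3$. We may assume $L\ge2$, since otherwise the range of $t$ is empty. Set
$$J_\ell=\tfrac12\,a_{\log^* n-1-\ell},\qquad \ell=1,\dots,L.$$
Then $J_L=a_{\log^* R+2}/2\ge\max\{8,R\}$. The condition of Lemma B.5 reads $2^a/2\ge a2^{a/2}$ for $a=2J_{\ell+1}\ge16$, which is true.

That condition implies $J_\ell\ge J_{\ell+1}^2$, so $d_0:=\prod_\ell J_\ell\le J_1^2$ by induction. Since $n>a_{\log^* n-1}=2^{2J_1}$, we get $d_0\le(\log_2n)^2$. Take $q=\lfloor n/d_0\rfloor$. Then $n-d_0\le d\le n$. Because $L\le\log_2n$ and $n>2^{16}$,
$$Ld\ge Ln-(\log_2n)^3\ge(L-1)n .$$

**Step 2: Positive noise.** For $\tau=1$, Lemma B.5 gives $v_n^*\le1$, and $v_t\ge2J_L\ge2R$ for all $t<Ld$. For other $\tau>0$, multiply the kernel by $\tau^2$.

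**Step 3: No noise.** Use the same points with kernel $\langle x,x'\rangle+\mathbf 1\{x=x'\}$. After any set of distinct queries, a queried point has variance zero. Every other point has variance one more than in the model with $\tau=1$. The algorithm therefore makes the same choices. This gives $v_t\ge2R+1$ for $t<Ld$, while $v_n^*\le2$. ∎

## D Full Proofs

### D.1 Proof of Lemma B.1

Give each query its own noise coordinate by setting $\psi_i=\phi(x_i)\oplus\tau e_i\in\mathcal H\oplus\ell_2$. Let $E_j=\operatorname{span}(\psi_1,\dots,\psi_j)$. The Gram matrix of the $\psi_i$ is $\mathbf K+\tau^2I$, so the Schur complement formula gives
$$\operatorname{dist}^2(\psi_i,E_j)=\sigma_j^2(x_i)+\tau^2\le p_j\qquad(i>j), \tag{2}$$
with equality for $i=j+1$ by the greedy rule. Hence $\psi_1,\dots,\psi_{t+m}$ are linearly independent. Let $q_1,\dots,q_{t+m}$ be their Gram–Schmidt orthonormalization.

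Put $b_j=p_{t+j-1}$, so that $b_1\ge\dots\ge b_m>0$. Define the linear map
$$\Pi y=\big(b_j^{-1/2}\langle y,q_{t+j}\rangle\big)_{j=1}^m ,$$
whose operator norm is at most $b_m^{-1/2}$. Let $G$ be the $m\times m$ matrix with rows $\Pi\psi_{t+i}$. By (2), it is lower triangular with unit diagonal, so $\det G=1$.

*The rows are short.* Fix $i$, and let $s_j=\operatorname{dist}^2(\psi_{t+i},E_{t+j-1})$ for $1\le j\le i$. By (2), $s_j\le b_j$ and $s_i=b_i$. For $j<i$,
$$G_{ij}^2=\frac{s_j-s_{j+1}}{b_j}\le1-\frac{s_{j+1}}{s_j}\le\min\Big\{1,\ \ln\frac{s_j}{s_{j+1}}\Big\}.$$
The logarithms telescope to $\ln(s_1/s_i)\le\ln(b_1/b_m)$. Row $i$ therefore has squared norm at most $\min\{i,\,1+\ln(b_1/b_m)\}$. Summing over $i$ gives $\|G\|_F^2\le m\Lambda$.

*The rows are close to a subspace.* Let $\dim W\le n$ and $w=\max_x\operatorname{dist}^2(\phi(x),W)$. Each $\psi_i$ is within squared distance $w+\tau^2$ of $W\oplus0$. So each row of $G$ is within squared distance $(w+\tau^2)/b_m$ of $\Pi(W\oplus0)$, a space of dimension at most $n$.

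Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $G^\top G$. The Eckart–Young theorem, followed by the infimum over $W$, gives $\sum_{j>n}\lambda_j\le m\varepsilon_n/b_m$.

*Conclusion.* Apply the AM–GM inequality separately to the first $n$ eigenvalues and to the rest:
$$1=\prod_{j=1}^m\lambda_j\le\Big(\frac{m\Lambda}{n}\Big)^n\Big(\frac{m\,\varepsilon_n}{(m-n)\,b_m}\Big)^{m-n}.$$
Solving for $b_m=p_{t+m-1}$ proves the lemma. ∎

If $\varepsilon_n=0$, the case $t=0$, $m=n+1$ forces $p_n=0$, and Lemmas B.2 and B.3 are immediate. In the next two proofs we assume $\varepsilon_n>0$.

### D.2 Proof of Lemma B.2

Take $m=n+\lceil\delta n\rceil\le2n$, so that $m-1\le\lfloor(1+\delta)n\rfloor$. If $p_{t+m-1}<e\,\varepsilon_n$, we are done because $(4Y)^{1/\delta}\ge4$.

Otherwise, either hypothesis gives $\Lambda\le Y$. Since $n/(m-n)\le1/\delta$, Lemma B.1 yields
$$p_{t+m-1}\le(1+1/\delta)(2Y)^{1/\delta}\varepsilon_n\le(4Y)^{1/\delta}\varepsilon_n .$$
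The last step uses $1+z\le2^z$ for $z\ge1$. ∎

### D.3 Proof of Lemma B.3

Let $Y_j=11\cdot2^ja_j$. For $j\ge1$ we have $j\le a_{j-1}$, so
$$2^j\ln(4Y_j)=2^j\big(\ln44+j\ln2+a_{j-1}\ln2\big)\le2^ja_{j-1}\ln176\le Y_{j-1}.$$
Apply Lemma B.2 with $\delta=2^{-j}$ and $Y=Y_j$, successively for $j=\log^* n,\dots,1$. The first application is valid because $Y_{\log^* n}\ge2n$. By the display, application $j$ ends with $p_t\le e^{Y_{j-1}}\varepsilon_n$, which is the hypothesis of the next. The last ends with $p_t\le e^{11}\varepsilon_n$. The number of queries used is at most $\sum_j(1+2^{-j})n\le t_0$.

For the second claim, take $m=\kappa n$. If $p_{t_0+m-1}\le\varepsilon_n$, there is nothing to prove. Otherwise Lemma B.1 applies at $t=t_0$ with $\Lambda\le12$. ∎

### D.4 Proof of Lemma B.4

Let $V=I+A_{\{x_1,\dots,x_t\}}$ and $B=A_{\{x_{t+1},\dots,x_{t+s}\}}$. Adding $yy^\top$ to a positive definite operator $U$ increases $\ln\det U$ by $\ln(1+\langle y,U^{-1}y\rangle)$. Hence
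$$s\ln(1+v_{t+s})\le\ln\frac{\det(V+B)}{\det V}\le\ln\frac{\det(V+\alpha A_S)}{\det V}+\ln\frac{\det(V+\alpha A_S+B)}{\det(V+\alpha A_S)} .$$
The first term on the right consists of $n$ rank-one updates. Each contributes at most $\ln(1+\alpha v_t)\le\alpha v_t$. The second consists of $s$ updates. Each contributes at most $\ln(1+v/\alpha)$, because $V+\alpha A_S\succeq\alpha(I+A_S)$. Divide by $s$. ∎

### D.5 Proof of Lemma B.5

*Construction.* Work in $\mathbb R^{J_1}\otimes\dots\otimes\mathbb R^{J_L}\otimes\mathbb R^q$. In factor $\ell$, let $e_1,\dots,e_{J_\ell}$ be the standard basis. Let $h_1,\dots,h_{J_\ell}$ be an orthonormal Hadamard basis, whose entries are $\pm J_\ell^{-1/2}$. Put
$$\Delta_\ell=\operatorname{diag}(J_\ell2^j)_{j=1}^{J_\ell},\qquad F_\ell=(I+\Delta_\ell)^{1/2}.$$
For each $\mathbf i\in[J_1]\times\dots\times[J_L]\times[q]$, level $\ell$ contains the vector
$$x^\ell_{\mathbf i}=F_1h_{i_1}\otimes\dots\otimes F_{\ell-1}h_{i_{\ell-1}}\otimes\Delta_\ell^{1/2}e_{i_\ell}\otimes e_{i_{\ell+1}}\otimes\dots\otimes e_{i_{L+1}} .$$
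Summing outer products over a level gives
$$A_\ell=F_1^2\otimes\dots\otimes F_{\ell-1}^2\otimes\Delta_\ell\otimes I.$$
The precision matrix after the first $\ell$ levels is therefore
$$P_\ell=I+A_1+\dots+A_\ell=F_1^2\otimes\dots\otimes F_\ell^2\otimes I,\qquad P_0=I.$$

*Part 1.* Since $\Delta_L\succeq I$, we have $A_\ell\preceq P_{L-1}\preceq A_L$ for $\ell<L$. Every vector $x$ thus satisfies $xx^\top\preceq A_L$, which implies $x^\top(I+A_L)^{-1}x\le1$.

*Part 2.* We use induction on the queries. Suppose the queries so far, each made once, consist of all levels below $\ell$, all level-$\ell$ vectors with $i_\ell>j$, and a proper subset of those with $i_\ell=j$. We compare three kinds of candidate.

(a) A vector already queried has variance at most 1.

(b) The vectors $P_{\ell-1}^{-1/2}x^\ell_{\mathbf i}$ are mutually orthogonal, with squared norms $J_\ell2^{i_\ell}$. An unqueried vector of level $\ell$ therefore has variance exactly $J_\ell2^{i_\ell}$. The largest such value is $J_\ell2^j\ge2$.

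(c) Let $x$ belong to a level $\ell'>\ell$. Let $\Delta_\ell^{>j}$ be $\Delta_\ell$ with its first $j$ diagonal entries set to zero. The current precision matrix dominates
$$Q=F_1^2\otimes\dots\otimes F_{\ell-1}^2\otimes(I+\Delta_\ell^{>j})\otimes I .$$
The quantity $x^\top Q^{-1}x$ is a product over tensor factors. Factors before $\ell$ and after $\ell'$ contribute 1. Because Hadamard vectors have entries of equal magnitude, factor $\ell$ contributes
$$1+\frac1{J_\ell}\sum_{i\le j}J_\ell2^i=2^{j+1}-1 .$$
Likewise, each factor $l$ with $\ell<l<\ell'$ contributes $2^{J_l+1}-1$. Factor $\ell'$ contributes at most $J_{\ell'}2^{J_{\ell'}}$.

We claim that the factors after $\ell$ have product at most $J_\ell/2$. For $\ell=\ell'-1$ this is the hypothesis on the $J$'s. If the claim holds for $\ell+1$, the product is at most $2^{J_{\ell+1}+1}\cdot J_{\ell+1}/2\le J_\ell/2$, so it holds for $\ell$. The variance of $x$ is thus strictly less than $2^{j+1}\cdot J_\ell/2=J_\ell2^j$.

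The maximizers are exactly the unqueried level-$\ell$ vectors with $i_\ell=j$. This completes the induction. ∎

### D.6 Proof of Corollary 4.3

Here $p_t=v_t$ and $\varepsilon_n=w_n$. The three bounds are, in order, Lemma B.1 with $t=0$ and $m=2n$, Lemma B.2 with $t=0$ and $Y=2n$, and Lemma B.3 with $\kappa=2$.

For the last claim, use the second bound with $n=\lfloor T/(1+\delta)\rfloor$. It gives $\limsup_T T^{-\alpha}\ln v_T\le-c(1+\delta)^{-\alpha}$. Now let $\delta\downarrow0$. ∎

### D.7 Proof of Corollary 4.4

Rescale to $\tau=1$. Assume $D_T>0$, since otherwise $k=0$ and the claims are trivial. The function $\Psi(A)=\operatorname{tr}[A(I+A)^{-1}]$ is monotone on positive trace-class operators, and $D_T=\max_{|S|=T}\Psi(A_S)$ is nondecreasing in $T$.

*Lower bound on the variance.* Let $\xi$ be any measure of mass $T$ on $\mathcal X$. Put
$$A=\int\phi\phi^\top d\xi,\qquad \bar v=\max_x\langle\phi(x),(I+A)^{-1}\phi(x)\rangle.$$
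If $S$ attains $D_T$, then
$$D_T\le\Psi(A+A_S)\le\operatorname{tr}\big[(A+A_S)(I+A)^{-1}\big]\le2T\bar v. \tag{3}$$
Taking $\xi$ to be a design gives $v_T^*\ge D_T/(2T)$.

*Upper bound on the variance.* Let $C_1\ge1$ be the coefficient of $n$ in Theorem 4.1 at $\eta=1$, and put $n=\lfloor T/(2C_1)\rfloor$. If the constant in the hypothesis is large enough, then $n\ge\max\{2D_T,\,T/(4C_1)\}$.

We use the classical exchange argument (Fedorov, 1972). Let $S$ maximize $\det(I+A_S)$ among designs of size $n$. Since $\sum_{z\in S}\sigma_S^2(z)\le D_T$, some $z\in S$ has $\sigma_S^2(z)\le D_T/n\le1/2$. Replacing $z$ by $x$ cannot increase the determinant, so for all $x$,
$$\sigma_S^2(x)\le\sigma_{S\setminus z}^2(x)\le\sigma_{S\setminus z}^2(z)=\frac{\sigma_S^2(z)}{1-\sigma_S^2(z)}\le\frac{2D_T}{n}.$$
Apply Theorem 4.1 with $v=2D_T/n$ and $\eta=1$. Then $r\le\lceil4D_T\rceil$, so the hypothesis gives $r\log^* r\le T/2$. Hence $v_T\le2v\le16C_1D_T/T$.

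*Risk of the posterior mean.* Write $f=\langle\theta,\phi_0(\cdot)\rangle$ with $\|\theta\|\le1$, where $\phi_0$ is the feature map of $k_0$. Let $V=I+\sum\phi_0(z)\phi_0(z)^\top$, summed over offline and queried inputs, and let $u=V^{-1}\phi_0(x)$. The inputs do not depend on the observed values. The posterior mean at $x$ therefore has bias $-\langle\theta,u\rangle$ and variance $\langle u,(V-I)u\rangle$. Its mean squared error is at most $\langle u,Vu\rangle=\sigma_T^2(x)\le v_T$.

*Risk of any procedure.* Let $V_0=I+\sum_{\rm off}\phi_0(z)\phi_0(z)^\top$, and take $\phi=V_0^{-1/2}\phi_0$. Let $\xi$ be the expected query measure of the procedure when $f=0$. Define $A$ and $\bar v$ as above, and let $x^*$ attain $\bar v$. Put
$$g=\bar v^{-1/2}(I+A)^{-1}\phi(x^*),\qquad f_1=\langle g,\phi(\cdot)\rangle .$$
Then $f_1(x^*)=\sqrt{\bar v}$, and
$$\|f_1\|_{k_0}^2+\sum_{\rm off}f_1(z)^2+\int f_1^2\,d\xi=\langle g,(I+A)g\rangle=1 .$$
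So $f_1$ lies in the unit ball. By the chain rule, the laws of the data under $f=0$ and $f=f_1$ satisfy $\mathrm{KL}(P_0\|P_{f_1})\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

Under one of these two functions, the estimate at $x^*$ therefore errs by at least $\sqrt{\bar v}/2$ with probability at least $1/4$. By (3), the risk is at least $\bar v/16\ge D_T/(32T)$. ∎
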